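\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[The complexity of minimum cross-entropy distributions]{The complexity of minimum cross-entropy distributions on Wasserstein balls.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vargas and Velasco described, up to finitely many unknown parameters, the distribution of least cross-entropy in a Wasserstein ball around $N$ data points. We prove that finding these parameters, to accuracy $\epsilon$ in total variation, takes $N(N+h)/\epsilon^2$ samples from exponential tilts of the prior in the worst case, up to logarithmic factors. Here $h\gtrsim\log N$ bounds the least cross-entropy at half the radius. The bound involves neither a dimension nor any regularity of the prior. For log-concave priors we obtain an algorithm whose running time is polynomial in the dimension.
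\end{abstract}

\maketitle

\section{Introduction}

The principle of minimum cross-entropy updates a prior $p$ by choosing, among the distributions compatible with the evidence, the one with the smallest relative entropy $H(q,p)=\int\log\frac{dq}{dp}\,dq$. When the evidence is a sample $x_1,\dots,x_N$ with empirical measure $\mu$, Vargas and Velasco~\cite{VV} take the compatible distributions to be those in a Wasserstein ball $B_\delta(\mu)$. This leads to the problem
\begin{equation}\label{problem}
\cH(\delta):=\inf\{H(q,p): q\in B_\delta(\mu)\}.
\end{equation}
Their main theorem~\cite[Theorem 1.2]{VV}, which builds on~\cite{CBM}, says that the minimizer has density
\begin{equation}\label{VVform}
q^*(x)=p(x)\exp\Big(-1-u-v\min_i\{d(x,x_i)-\lambda_i\}\Big),
\end{equation}
and that $(u,v)$ solves a concave program once $\lambda\in\RR^N$ is known. It is proved for positive continuous densities on regular compact subsets of $\RR^n$, when the level sets of $d(\cdot,x_i)-d(\cdot,x_j)$ are null. The last condition rules out the real line and the $\ell_1$ and $\ell_\infty$ distances. The vector $\lambda$ is sought by a cutting plane method, which is stated in terms of exact integrals over weighted Voronoi cells and comes with no complexity bound. Two questions remain:
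\begin{enumerate}
\item How many samples are needed to find the parameters in~(\ref{VVform})?
\item Can they be found in time polynomial in the dimension?
\end{enumerate}
We answer the first question up to logarithmic factors, and the second affirmatively for log-concave priors.

Some notation is needed to state the results. Let $K$ be any measurable space, let $p$ be any probability measure on $K$, let $c_1,\dots,c_N:K\to[0,D]$ be measurable and let $0<\delta\le D$. Put
\[
\cW(q):=\inf\Big\{\frac1N\sum_i\int c_i\,dq_i:\ q_1,\dots,q_N\text{ probability measures},\ \frac1N\sum_iq_i=q\Big\}
\]
and $B_\delta(\mu):=\{q:\cW(q)\le\delta\}$. For $c_i=d(\cdot,x_i)^s$ the number $\cW(q)$ is the $s$-th power of the $s$-Wasserstein distance from $q$ to $\mu$. The {\it Gibbs measures} of the problem are
\[
p_{i,t}:=\frac{e^{-tc_i}}{Z_i(t)}\,p,\qquad Z_i(t):=\int e^{-tc_i}dp,\qquad t\ge0.
\]
Each involves a single observation. For $a\in\RR^N$ and $v\geq 0$ write $\overline a:=\frac1N\sum_ia_i$ and
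\[
f_{a,v}:=\max_i\,(a_i-vc_i),\qquad \Phi(a,v):=\overline a-v\delta+1-\int e^{f_{a,v}}dp,
\]
and let $q_{a,v}$ be the probability measure proportional to $e^{f_{a,v}}p$. The function $\Phi$ is jointly concave. The substitution $a_i=v\lambda_i-1-u$, with $\sum\lambda_i=0$, turns $e^{f_{a,v}}p$ into~(\ref{VVform}) and $\Phi$ into the objective of the program in~\cite{VV}. Our starting point is a stable version of their theorem, with no regularity hypotheses.

\begin{theorem}\label{thm:structure}
Suppose that $\cH(\delta_0)<\infty$ for some $\delta_0<\delta$. Then $\Phi$ attains its maximum on $\RR^N\times[0,\infty)$, the maximum is $\cH(\delta)$, and every maximizer $(a^*,v^*)$ has $v^*\le\cH(\delta_0)/(\delta-\delta_0)$. Moreover:
\begin{enumerate}
\item Problem~(\ref{problem}) has the unique minimizer
\[
q^*=e^{f_{a^*,v^*}}p=\max_i\,w_i\,p_{i,v^*},\qquad\text{where }\tfrac1N\le w_i\le1.
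\]
\item For all $(a,v)$ we have $H(q^*,q_{a,v})\le\cH(\delta)-\Phi(a,v)$.
\item The maximizer is unique unless $dq^*/dp$ takes at most $N$ values almost surely. It is always unique in the setting of~\cite{VV}.
\end{enumerate}
\end{theorem}

Part $(1)$ exhibits $q^*$ as an upper envelope of Gibbs measures, and this suggests how the prior should be accessed. A {\it query} is a pair $(i,t)$, and its answer is an independent sample from $p_{i,t}$. Queries with $t=0$ give samples from the prior, which is the access used by the implementation in~\cite{VV}. Algorithms may evaluate the costs, but are not told the numbers $Z_i(t)$. We count operations in real arithmetic, with exponentials, logarithms and uniform random numbers at unit cost. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $h\ge\max\{1,\cH(\delta/2)\}$ and $\epsilon,\gamma\in(0,1)$ be given, and put $L:=\log\frac{2NhD}{\delta\epsilon\gamma}$. There is an algorithm which makes
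\[
O\Big(\frac{N(N+h)}{\epsilon^2}\,L^4\Big)
\]
queries, performs a number of operations polynomial in this bound, and returns $(\hat a,\hat v)$ such that, with probability at least $1-\gamma$,
\begin{equation}\label{guarantee}
H(q^*,q_{\hat a,\hat v})\le\frac{\epsilon^2}2,\qquad \|q^*-q_{\hat a,\hat v}\|_1\le\epsilon,\qquad \Big|\frac1N\sum_i\hat a_i-\hat v\delta-\cH(\delta)\Big|\le\epsilon.
\end{equation}
\end{theorem}

All implied constants in this article are absolute. The bound above is optimal up to the logarithmic factor, even among algorithms that may reweight the prior in any way they like. Call a measurable $\psi\ge0$ {\it $\epsilon$-accurate for $p$} if $0<\int\psi\,dp<\infty$ and $\|\psi p/\int\psi\,dp-q^*\|_1\le\epsilon$.

\begin{theorem}\label{thm:lower}
Let $N\ge2$, $h\ge\max\{9,\log (2N)\}$ and $0<\epsilon\le10^{-4}$.
\begin{enumerate}
\item There are a compact metric space, costs $c_i=d(\cdot,x_i)$, a radius $\delta\geq D/(8N)$ and a finite family of priors with $\cH(\delta/2)\le h$ with the following property. An algorithm which, for each prior in the family, returns an $\epsilon$-accurate function with probability at least $2/3$ makes $\Omega(N(N+h)/\epsilon^2)$ queries in the worst case.
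\item If $N\ge8$, there is such a family for which an algorithm that only samples from the prior needs $\Omega(Ne^h/\epsilon^2)$ samples.
\end{enumerate}
\end{theorem}

The measure $q^*$ is typically multimodal, even when the prior is uniform. The Gibbs measures, however, inherit log-concavity from $p$, and this answers the second question.

\begin{theorem}\label{thm:logconcave}
Let $K\subseteq\RR^n$ be a convex body, given by a membership oracle, which contains the unit ball and lies in the concentric ball of radius $R$. Let $p\propto e^{-U}dx$, and suppose that $U:K\to[0,A]$ and the $c_i$ are convex functions given by evaluation oracles, with $c_i(x_i)=0$ for some $x_i\in K$. Then a pair satisfying~(\ref{guarantee}) can be found, with probability at least $3/4$, in time polynomial in
\[
n,\quad N,\quad 1/\epsilon,\quad\log(D/\delta),\quad\log R,\quad\log(2+A).
\]
\end{theorem}

This covers the $s$-Wasserstein balls of every norm, for all $1\le s<\infty$, and it allows exponentially small radii. Replacing $1/\epsilon$ by $\log(1/\epsilon)$ would solve a \#P-hard problem (Remark~\ref{rem:hard}).

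Much of Theorem~\ref{thm:structure} has precedents. For the penalized problem, in which one minimizes $H(q,p)+v\cW(q)$ with $v$ given, duality and the Gibbs form are known in great generality~\cite{LMS,BSW,DM,BBKRZ}. We prove the theorem directly because the algorithm reuses the ingredients. The closest algorithmic work we know is that of Gallou\"et, Giton and Kobeissi~\cite{GGK}, who solve the penalized problem by stochastic gradient descent for the quadratic cost and a Gaussian prior, with extensions to smooth strongly log-concave priors. In the Gaussian case they obtain the envelope formula and the bounds on the $w_i$. Their error bound for one step of their scheme assumes separated data points and has constants depending on the dimension. Stochastic methods for entropically regularized variants appear in~\cite{BBB,Genans}. For the constrained maximum entropy problem, Bertolace, Gatsis and Margellos~\cite{BGM} propose a tractable surrogate, whose optimality gap can be positive. To our knowledge, neither matching bounds nor a polynomial time algorithm for general log-concave priors were known for problem~(\ref{problem}).

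Our proof of Theorem~\ref{thm:main} treats the problem with fixed $v$ as a linear Fisher market~\cite{EG,GK}, in which the observations are buyers and the points of $K$ are goods. Such markets have been estimated from sampled goods in~\cite{LGK}, with bounds that depend on the largest valuation. Here the valuations are the densities $dp_{i,v}/dp$, which can be exponentially large in the dimension. We sample goods from the Gibbs measures instead, weighting them as in~\cite{KL,VG}. The main step is Lemma~\ref{lem:round}. It shows that a sampled market of accuracy $\eta$ tells on which side of $v$ the optimal multiplier lies, unless $v$ is already optimal up to $O(\eta^2)$. No smoothness or strong concavity of $\Phi$ is needed for this.

Section~\ref{sec:prelim} collects preliminaries. Theorems~\ref{thm:structure} and~\ref{thm:main} are proved in Sections~\ref{sec:balance} and~\ref{sec:algorithm}, and the other two theorems in Section~\ref{sec:examples}.

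\section{Preliminaries on cross-entropy and Gibbs measures}\label{sec:prelim}

We use Pinsker's inequality $\|P-P'\|_1^2\le2H(P,P')$ and the inequality
\begin{equation}\label{gibbs}
-\log Z_i(v)\le H(P,p)+v\int c_i\,dP,
\end{equation}
which restates $H(P,p_{i,v})\ge0$. If $P'$ is proportional to $e^uP$ and $|u|\le1$, then
\begin{equation}\label{smallKL}
H(P,P')=\log\int e^udP-\int u\,dP\le\int(e^u-1-u)\,dP\le\int u^2dP.
\end{equation}
We also have
\begin{equation}\label{Wlip}
\cW(q')\le\cW(q)+\tfrac D2\|q-q'\|_1.
\end{equation}
Indeed, let $\tau=\frac12\|q-q'\|_1>0$ and $\theta=d(q\wedge q')/dq$. A decomposition $(q_i)$ of $q$ gives the decomposition $q_i'=\theta q_i+(1-\int\theta\,dq_i)(q'-q)_+/\tau$ of $q'$, whose cost is larger by at most $D\tau$.

Success probabilities will be amplified by medians. Suppose that independent runs of a procedure are each good with probability at least $3/4$. Among $O(\log(2/\zeta))$ runs, more than half are good with probability at least $1-\zeta$. In that event the median output lies in every interval that contains the outputs of the good runs.

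The next lemma deals with the normalizing constants. Its second part is a variant of a theorem of Kolmogorov~\cite{Kolmogorov} (see~\cite{GLYYZ} for recent refinements). We give a short proof, by a stratified form of path sampling~\cite{GM}, which applies to arbitrary bounded costs.

\begin{lemma}\label{lem:partition}
Let $v>0$ and $\ell_i:=-\log Z_i(v)\geq 0$.
\begin{enumerate}
\item If $\cH(\delta/2)\le h$ and $v\le2h/\delta$, then $\sum_i\ell_i\le N(2h+\log N)$.
\item Let $\eta,\zeta\in(0,1/2)$. There is a procedure which, with probability at least $1-\zeta$, makes $O\big((\ell_i+1)\eta^{-2}\log(2+vD)\log(1/\zeta)\big)$ queries and returns $\hat Z_i$ with $|\log(\hat Z_i/Z_i(v))|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(1)$ Let $q=\frac1N\sum q_i$. Since $q_i\le Nq$ we have $\frac1N\sum H(q_i,p)\le H(q,p)+\log N$. Apply~(\ref{gibbs}) with $P=q_i$, average over $i$ and optimize over decompositions. This gives $\frac1N\sum\ell_i\le H(q,p)+\log N+v\cW(q)$. Now take the infimum over $q\in B_{\delta/2}(\mu)$.

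$(2)$ Write $\ell=\ell_i$ and $M(t)=\int c_i\,dp_{i,t}$. Then $\ell=\int_0^vM(t)\,dt$, and $-M'(t)$ is the variance of $c_i$ under $p_{i,t}$. For $\alpha\in(0,1]$ the points $t_k=\min\{v,((1+\alpha)^k-1)/D\}$ cut $[0,v]$ into $O(\alpha^{-1}\log(2+vD))$ intervals, of lengths $s_k=t_{k+1}-t_k\le\alpha(t_k+1/D)$. Independently for each interval, choose $T_k$ uniformly in it and sample $X_k$ from $p_{i,T_k}$. The variable $Y=\sum s_kc_i(X_k)\ge 0$ has mean $\ell$.

Put $y_k=s_k(M(t_k)-M(t_{k+1}))$. Conditioning on $T_k$ shows that the variance of $s_kc_i(X_k)$ is at most $y_k+y_k^2/4$. Integration by parts gives
\[
\sum_ky_k\le\alpha\int_0^v\Big(t+\frac1D\Big)(-M'(t))\,dt\le\alpha(\ell+1),
\]
and so $\Var Y\le\alpha(\ell+1)+\alpha^2(\ell+1)^2/4$.

First take $\alpha=1/20$. Then $\Var Y\le(\ell+1)^2/16$, so $|Y-\ell|\le(\ell+1)/2$ with probability at least $3/4$. A median $Y_0$ satisfies the same bound with probability at least $1-\zeta/2$. In that event $\frac12(\ell+1)\le Y_0+1\le\frac32(\ell+1)$, and the choice $\alpha=\eta^2/(40(Y_0+1))$ gives $\Var Y\le\eta^2/16$. A second median $Y_1$ is then within $\eta$ of $\ell$ with probability at least $1-\zeta/2$. Return $e^{-Y_1}$.
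\end{proof}

\section{Balanced allocations and the form of the minimizer}\label{sec:balance}

Weighted Voronoi cells may now overlap in sets of positive measure, so we allow a point to be shared. An {\it allocation} for $(a,v)$ is a tuple of measurable functions $\chi_i:K\to[0,1]$ with $\sum\chi_i=1$, such that $\chi_i(x)>0$ only if $a_i-vc_i(x)=f_{a,v}(x)$. Its {\it masses} and its {\it cost} with respect to a nonzero finite measure $\rho$ are
\[
b_i=\int\chi_ie^{f_{a,v}}d\rho,\qquad C=\sum_i\int c_i\chi_ie^{f_{a,v}}d\rho.
\]
It is {\it balanced} if every $b_i$ equals $1/N$. Let $\Phi_\rho$ be defined like $\Phi$, with $\rho$ in place of $p$.

The following lemma consists of familiar facts on linear Fisher markets, written in our notation. Part $(2)$ is the gross substitutes property. For parts $(3)$ and $(4)$ see~\cite{EG,GK}.

\begin{lemma}\label{lem:balance}
Fix $\rho$ and $v\ge0$.
\begin{enumerate}
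\item If $(a,v)$ has an allocation with masses $b$ and cost $C$, then for all $(a',v')$
\[
\Phi_\rho(a',v')\le\Phi_\rho(a,v)+\sum_i\Big(\frac1N-b_i\Big)(a_i'-a_i)+(C-\delta)(v'-v).
\]
\item If $(a,v)$ and $(a',v)$ have allocations with positive masses $b$ and $b'$, then $\|a'-a\|_\infty\le\max_i|\log(b_i'/b_i)|$.
\item The function $\Phi_\rho(\cdot,v)$ has a unique maximizer. It is the only $a$ for which $(a,v)$ has a balanced allocation.
\item If $\rho=p$, this maximizer satisfies $\frac1N\le e^{a_i}Z_i(v)\le1$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f=f_{a,v}$, and let $f'$ be the corresponding function for the primed parameters.

$(1)$ We have $f'\ge\sum\chi_i(a_i'-v'c_i)=f+\sum\chi_i\big(a_i'-a_i-(v'-v)c_i\big)$. Insert this in $e^{f'}\ge e^f(1+f'-f)$ and integrate.

$(2)$ Let $s=\max_i(a_i'-a_i)$ and let $I$ be the set of indices attaining it. Then $f'\le f+s$. Suppose that $\chi_i(x)>0$ for some $i\in I$. Then $f'(x)=f(x)+s$. Hence every $j$ with $\chi_j'(x)>0$ satisfies $a_j'-vc_j(x)=f(x)+s\ge a_j-vc_j(x)+s$, and so belongs to $I$. It follows that $\sum_{I}\chi_j'e^{f'}\ge e^s\sum_I\chi_ie^f$ everywhere. Integrating gives $\sum_Ib_i'\ge e^s\sum_Ib_i$, whence $s\le\max_i\log(b_i'/b_i)$. Now exchange $a$ and $a'$.

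$(3)$ The bound
\begin{equation}\label{coercive}
\Phi_\rho(a,v)\le1+\frac1N\sum_i\big(a_i-\rho(K)e^{a_i-vD}\big)
\end{equation}
and continuity show that a maximizer $a$ exists. Let $I(x)$ be the set of indices attaining $f(x)$, and let $m_I=\int_{\{I(x)=I\}}e^fd\rho$. The derivative of $\Phi_\rho(\cdot,v)$ at $a$ in any direction $u\in\RR^N$ is nonpositive, that is,
\[
\frac1N\sum_iu_i\le\sum_Im_I\max_{i\in I}u_i.
\]
The right side is the support function of the polytope $\sum_Im_I\Sigma_I$, where $\Sigma_I$ is the set of probability vectors supported on $I$. Therefore $(\frac1N,\dots,\frac1N)=\sum_Im_I\chi^I$ for some $\chi^I\in\Sigma_I$, and $\chi(x)=\chi^{I(x)}$ is a balanced allocation. By part $(2)$ at most one $a$ has a balanced allocation.

$(4)$ We have $\frac1N=\int\chi_ie^{a_i-vc_i}dp\le e^{a_i}Z_i(v)\le\int e^fdp=1$.
\end{proof}

For $\rho=p$ we denote the maximizer by $a(v)$, fix a balanced allocation $\chi$ for it, and denote its cost by $C(v)\in[0,D]$. Then $q_v:=e^{f_{a(v),v}}p$ is a probability measure. The decomposition $q_i=N\chi_iq_v$ and the identity $f_{a(v),v}=\sum\chi_i(a_i(v)-vc_i)$ give
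\begin{equation}\label{qv}
\cW(q_v)\le C(v),\qquad H(q_v,p)=\int f_{a(v),v}\,dq_v=\overline{a(v)}-vC(v).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $q$ be a probability measure. Since $f_{a,v}\ge a_i-vc_i$ for all $i$, we have $\int f_{a,v}\,dq\ge\overline a-v\cW(q)$. With $z=\int e^{f_{a,v}}dp$ we also have $H(q,p)=H(q,q_{a,v})+\int f_{a,v}\,dq-\log z$ and $-\log z\ge1-z$. Thus
\begin{equation}\label{weak}
H(q,p)\ge H(q,q_{a,v})+\Phi(a,v)+v(\delta-\cW(q)).
\end{equation}
In particular $\Phi(a,v)\le\cH(\delta_0)-v(\delta-\delta_0)$, whereas $\Phi(0,0)=0$. With~(\ref{coercive}) this shows that $\{\Phi\ge0\}$ is compact. So a maximizer exists, and every maximizer $(a^*,v^*)$ satisfies the stated bound on $v^*$. Also $a^*=a(v^*)$. We claim that $q^*:=q_{v^*}$ lies in $B_\delta(\mu)$ and that $H(q^*,p)=\Phi(a^*,v^*)$.

Suppose that $v^*>0$. Since $f_{sa,sv}=sf_{a,v}$ for $s>0$, differentiating $\Phi(sa^*,sv^*)$ at $s=1$ gives $\overline{a^*}-v^*\delta=\int f_{a^*,v^*}dq^*$. By~(\ref{qv}) this means $C(v^*)=\delta$, and the claim follows.

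Suppose that $v^*=0$. Then $a^*=0$, $q^*=p$ and $\max\Phi=0$. For $v>0$, Lemma~\ref{lem:balance} part $(1)$ gives $0=\Phi(0,0)\le\Phi(a(v),v)-v(C(v)-\delta)$, so $\cW(q_v)\le C(v)\le\delta$. The function $f_{a(v),v}$ has oscillation at most $vD$, so $\|q_v-p\|_1\to0$ as $v\to0$. By~(\ref{Wlip}) we get $\cW(p)\le\delta$, and the claim follows again.

Now~(\ref{weak}) gives $H(q,p)\ge H(q,q^*)+H(q^*,p)$ for all $q\in B_\delta(\mu)$. Hence $q^*$ is the unique minimizer and $\max\Phi=\cH(\delta)$. Part $(1)$ follows from Lemma~\ref{lem:balance} part $(4)$, with $w_i=e^{a_i^*}Z_i(v^*)$. Part $(2)$ is~(\ref{weak}) with $q=q^*$.

For part $(3)$, let $(a,v)$ and $(a',v')$ be distinct maximizers. Since $v$ determines $a$, we may assume $v<v'$. Both $f_{a,v}$ and $f_{a',v'}$ equal $\log(dq^*/dp)$ almost surely. A balanced allocation $\chi$ for $(a',v')$ has cost $\delta$, so
\[
\sum_i\int\chi_i(a_i-vc_i)\,dq^*=\overline a-v\delta=\cH(\delta)=\int f_{a,v}\,dq^*.
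\]
Thus $a_i-vc_i=f_{a,v}=f_{a',v'}=a_i'-v'c_i$ almost surely on $\{\chi_i>0\}$. On that set $c_i$, and hence $f_{a',v'}$, is almost surely constant. So $f_{a',v'}$ takes at most $N$ values almost surely. In the setting of~\cite{VV} it is continuous and $p$ has full support, so it takes at most $N$ values on $K$. This is impossible, because it attains its maximum only at data points and these are not isolated in $K$.
\end{proof}

\begin{remark}
If $p\in B_\delta(\mu)$ then $(0,0)$ is a maximizer, and every $\lambda$ represents $q^*=p$ in~(\ref{VVform}). The uniqueness of $\lambda$ asserted in~\cite{VV} should therefore be read with $\delta<\cW(p)$.
\end{remark}

\section{Computing minimum cross-entropy distributions from Gibbs samples.}\label{sec:algorithm}

In this section the hypotheses of Theorem~\ref{thm:main} are in force. Fix a maximizer $(a^*,v^*)$. By Theorem~\ref{thm:structure} we have $v^*\le V:=2h/\delta$. We measure the quality of a multiplier by
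\[
\Delta(v):=\cH(\delta)-\Phi(a(v),v)=(\overline{a^*}-v^*\delta)-(\overline{a(v)}-v\delta)\ge0.
\]
Lemma~\ref{lem:balance} part $(1)$ shows that $\Delta$ is $D$-Lipschitz, and Theorem~\ref{thm:structure} part $(2)$ shows that $H(q^*,q_v)\le\Delta(v)$.

\subsection{Sampled markets}
Let $0<v\le V$ and $0<\eta\le1/10$. A {\it round} at $v$ consists of three steps.
\begin{enumerate}
\item Compute estimates $\hat Z_1,\dots,\hat Z_N$ by Lemma~\ref{lem:partition}, with $\zeta=1/(8N)$.
\item Draw $m=\lceil12N\eta^{-2}\log(32N)\rceil$ samples from each $p_{i,v}$. Let $\hat p$ be the measure which gives each of these $Nm$ samples $X$ the weight
\[
\Big(m\sum_je^{-vc_j(X)}/\hat Z_j\Big)^{-1}.
\]
\item Find $\hat a$ and an allocation for $(\hat a,v)$ which is balanced with respect to $\hat p$. Return $\hat a$ and the cost $\hat C$ of the allocation.
\end{enumerate}

Step $(3)$ is a finite market computation. Take $N$ buyers with budgets $1/N$ and one unit of a good for each sample $X$. Let its utility $U_{iX}$ for buyer $i$ be $e^{-vc_i(X)}$ times the weight of $X$. An equilibrium consists of prices $P_X>0$ and shares $\chi_i(X)$ such that all goods are sold, all budgets are spent, and buyer $i$ buys only goods maximizing $U_{iX}/P_X$. Call this maximum $e^{-\hat a_i}$. Then $P_X=\max_ie^{\hat a_i}U_{iX}$, and $\chi$ is a balanced allocation. An equilibrium can be found with a number of arithmetic operations polynomial in the numbers of buyers and goods~\cite{Orlin}.

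\begin{lemma}\label{lem:round}
With probability at least $3/4$, a round at $v$ has all of the following properties:
\begin{enumerate}
\item It makes $O\big(N(N+h)\eta^{-2}\log(2N)\log(2+VD)\big)$ queries.
\item $\|\hat a-a(v)\|_\infty\le2\eta$.
\item $(v^*-v)(\hat C-\delta)\ge\Delta(v)-26\eta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:partition}, with probability at least $7/8$ property $(1)$ holds and $|\log(\hat Z_i/Z_i(v))|\le\eta$ for all $i$. Let $\tilde p$ be defined like $\hat p$, from the same samples but with the true $Z_j(v)$. Write $a=a(v)$, $f=f_{a,v}$, $\tilde\nu=e^f\tilde p$ and $\hat\nu=e^f\hat p$. In the event just described,
\begin{equation}\label{E1}
e^{-\eta}\tilde\nu\le\hat\nu\le e^\eta\tilde\nu.
\end{equation}

Let $k_j=dp_{j,v}/dp$ and $\omega=e^f/\sum_jk_j$. By Lemma~\ref{lem:balance} part $(4)$ we have $e^f\le\max_jk_j$, so $0\le\omega\le1$. For a bounded measurable $\psi$ we have $\int\psi\,d\tilde\nu=\frac1m\sum_X\omega(X)\psi(X)$, a sum of independent terms. Hence
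\begin{equation}\label{moments}
\EE\int\psi\,d\tilde\nu=\int\psi\,dq_v,\qquad\Var\int\psi\,d\tilde\nu\le\frac1m\int\omega\psi^2dq_v\le\frac1m\int\psi^2dq_v.
\end{equation}

Let $\chi$ be the allocation for $(a,v)$ that is balanced with respect to $p$. The variable $m\int\chi_i\,d\tilde\nu$ is a sum of independent variables with values in $[0,1]$, and its mean is $m/N$. By Chernoff's bound,
\begin{equation}\label{E2}
\Big|N\int\chi_i\,d\tilde\nu-1\Big|\le\frac\eta2\quad\text{for all $i$},
\end{equation}
except with probability at most $2Ne^{-\eta^2m/(12N)}\le1/16$.

Next put $g=e^{(f_{a^*,v^*}-f)/2}-1$ and $s=(\int g^2dq_v)^{1/2}$. Since $\int(1+g)^2dq_v=1$, we have $\int g\,dq_v=-s^2/2$. Also $\int|g|\,dq_v\le s$. By~(\ref{moments}) and Chebyshev's inequality,
\begin{equation}\label{E3}
\int g\,d\tilde\nu\le-\frac{s^2}2+\eta s\qquad\text{and}\qquad\int|g|\,d\tilde\nu\le2s,
\end{equation}
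except with probability at most $2/(m\eta^2)\le1/16$. It remains to deduce properties $(2)$ and $(3)$ from~(\ref{E1}), (\ref{E2}) and~(\ref{E3}).

$(2)$ With respect to $\hat p$, the allocation $\chi$ has masses $b_i=\int\chi_i\,d\hat\nu$. By~(\ref{E1}) and~(\ref{E2}) these satisfy $|\log(Nb_i)|\le2\eta$. Apply Lemma~\ref{lem:balance} part $(2)$ with $\rho=\hat p$.

$(3)$ Write $\hat\Phi=\Phi_{\hat p}$. Lemma~\ref{lem:balance} part $(1)$ and the previous paragraph give
\begin{equation}\label{second}
\hat\Phi(\hat a,v)-\hat\Phi(a,v)\le\sum_i\Big(\frac1N-b_i\Big)(\hat a_i-a_i)\le2\eta(e^{2\eta}-1)\le5\eta^2.
\end{equation}
As in the Hellinger analysis of maximum likelihood~\cite{WS}, we work with the square root of the likelihood ratio. It appears at the midpoint $(a',v')$ of $(a,v)$ and $(a^*,v^*)$. Indeed, convexity of the maximum gives $e^{f_{a',v'}}\le e^f(1+g)$, and therefore
\[
\hat\Phi(a',v')-\hat\Phi(a,v)\ge\frac{\Delta(v)}2-\int g\,d\hat\nu.
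\]
By~(\ref{E1}) and~(\ref{E3}),
\[
\int g\,d\hat\nu\le\int g\,d\tilde\nu+(e^\eta-1)\int|g|\,d\tilde\nu\le-\frac{s^2}2+4\eta s\le8\eta^2.
\]
Finally apply Lemma~\ref{lem:balance} part $(1)$ to the balanced allocation for $(\hat a,v)$, and use~(\ref{second}):
\[
\frac{v^*-v}2(\hat C-\delta)\ge\hat\Phi(a',v')-\hat\Phi(\hat a,v)\ge\frac{\Delta(v)}2-13\eta^2.\qedhere
\]
\end{proof}

\subsection{A bisection algorithm for the multiplier.}
Put $\eta=\epsilon/13$ and $J=\lceil\log_2(VD/\eta^2)\rceil$. To {\it test} a value $v$, run $O(\log(2J/\gamma))$ independent rounds at $v$, and take the median of $\hat C$ and of each coordinate of $\hat a$. A round that exceeds the budget in Lemma~\ref{lem:round} part $(1)$ is stopped and given arbitrary outputs. The algorithm is as follows.
\begin{enumerate}
\item Start with the interval $[l,r]=[0,V]$.
\item Repeat $J$ times: test $v=(l+r)/2$, and set $l=v$ if $\hat C>\delta$ and $r=v$ otherwise.
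\item Test $\hat v=r$, and return $\hat v$ with the resulting $\hat a$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $O(L^2)$ rounds, and each makes $O(N(N+h)\epsilon^{-2}L^2)$ queries. Properties $(2)$ and $(3)$ of Lemma~\ref{lem:round} confine each output to an interval. So, with probability at least $1-\gamma$, they hold for the medians in all $J+1$ tests. Assume that this happens.

We claim that the final interval contains a point where $\Delta\le26\eta^2$. If $v^*\in[l,r]$ this is clear. If $v^*<l$, then $l$ was tested and gave $\hat C>\delta$. The left side of property $(3)$ was then negative, so $\Delta(l)\le26\eta^2$. If $v^*>r$, then $r$ was tested and gave $\hat C\le\delta$, and in the same way $\Delta(r)\le26\eta^2$. Since $r-l\le\eta^2/D$ and $\Delta$ is $D$-Lipschitz, we obtain
\[
H(q^*,q_{\hat v})\le\Delta(\hat v)\le27\eta^2,\qquad\|q^*-q_{\hat v}\|_1\le8\eta.
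\]

Let $\hat q=q_{\hat a,\hat v}$ and $u=\log(d\hat q/dq_{\hat v})$. From $\|\hat a-a(\hat v)\|_\infty\le2\eta$ we get $|u|\le4\eta$. Using~(\ref{smallKL}),
\[
H(q^*,\hat q)=H(q^*,q_{\hat v})+H(q_{\hat v},\hat q)+\int u\,d(q_{\hat v}-q^*)\le(27+16+32)\eta^2\le\frac{\epsilon^2}2.
\]
Pinsker's inequality gives the second bound in~(\ref{guarantee}). The error in the third is at most $2\eta+\Delta(\hat v)\le\epsilon$.
\end{proof}

\begin{remark}
The output is easy to sample from. Suppose that the $\hat Z_i$ are within a factor $e^{\pm\eta}$ of the $Z_i(\hat v)$. Choose $i$ with probability proportional to $e^{\hat a_i}\hat Z_i$, draw $X$ from $p_{i,\hat v}$, and accept if $i$ is the first index attaining $f_{\hat a,\hat v}(X)$. This is the rejection rule of~\cite{KL}. A trial is accepted with probability at least $e^{-2\eta}/N$, and the accepted point has density within a factor $e^{\pm2\eta}$ of that of $\hat q$.
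\end{remark}

\begin{remark}
The measure $\hat q$ may lie slightly outside the ball, since~(\ref{Wlip}) only gives $\cW(\hat q)\le\delta+D\epsilon/2$. Exact membership can be had at a price polynomial in $D/\delta$. Suppose that $\cH(\delta/4)\le h$ and $0<\tau\le1/2$, and run the algorithm with radius $(1-\tau)\delta$ and accuracy $\tau\delta/D$. When it succeeds, $\hat q\in B_\delta(\mu)$. Since $|\log(d\hat q/dp)|\le\hat vD\le4hD/\delta$ and $\cH$ is convex, we also have $H(\hat q,p)\le\cH((1-\tau)\delta)+4h\tau\le\cH(\delta)+6h\tau$.
\end{remark}

\section{Hard examples and an application.}\label{sec:examples}

\subsection{Lower bounds}
Let $N,h,\epsilon$ be as in Theorem~\ref{thm:lower} and put $\beta=700\epsilon\le1/10$. We use a version of Fano's method.

\begin{lemma}\label{lem:fano}
Let $p^\sigma$, for $\sigma\in\{\pm1\}^k$ and $k\geq 1$, be priors with minimizers $q^\sigma=g^\sigma p^\sigma$, where $g^\sigma>0$. Assume the following for all $\sigma,\sigma'$:
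\begin{enumerate}
\item $\frac12\le dp^{\sigma'}/dp^\sigma\le2$.
\item If $\sigma$ and $\sigma'$ differ in at least $k/4$ places, then each of the sets $\{g^\sigma\ge e^\beta g^{\sigma'}\}$ and $\{g^\sigma\le e^{-\beta}g^{\sigma'}\}$ has $q^{\sigma'}$-measure at least $1/64$.
\item $H(p^\sigma_{i,t},p^{\sigma'}_{i,t})\le\kappa$ for every permitted query $(i,t)$.
\end{enumerate}
If an algorithm makes at most $T$ queries and, for every $\sigma$, returns a function which is $\epsilon$-accurate for $p^\sigma$ with probability at least $2/3$, then $T=\Omega(k/\kappa)$.
\end{lemma}

\begin{proof}
Suppose that $\psi$ is $\epsilon$-accurate for both $p^\sigma$ and $p^{\sigma'}$, and let $\theta=\int\psi\,dp^\sigma/\int\psi\,dp^{\sigma'}\le2$. By $(1)$ and the triangle inequality,
\[
\int\big|\theta g^\sigma/g^{\sigma'}-1\big|\,dq^{\sigma'}=\int|\theta g^\sigma-g^{\sigma'}|\,dp^{\sigma'}\le2\theta\epsilon+\epsilon\le5\epsilon.
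\]
On one of the two sets in $(2)$ the first integrand is at least $1-e^{-\beta}\ge\beta/2$. Since $\beta/128>5\epsilon$, the vectors $\sigma$ and $\sigma'$ differ in fewer than $k/4$ places.

Now let $\sigma$ be uniform. Let $\hat\sigma$ be the first vector for which the output is $\epsilon$-accurate, or a fixed vector if there is none. The event that $\sigma$ and $\hat\sigma$ differ in fewer than $k/4$ places has probability at least $2/3$. Under the product of their marginals it has probability at most $\min\{1/2,e^{-k/8}\}$. By the data processing inequality, their mutual information is at least $\max\{1/20,k/12-\log2\}=\Omega(k)$. On the other hand, by $(3)$ and the chain rule, the laws of the transcript under any two priors have relative entropy at most $T\kappa$. So the mutual information is at most $T\kappa$.
\end{proof}

In both examples we attach to $\sigma$ the signs $s_{2j-1}=\sigma_j$ and $s_{2j}=-\sigma_j$ for $j\le k$, and put $s_i=0$ for $i>2k$. To identify the minimizer it suffices to exhibit a pair $(a,v)$ with a balanced allocation of cost $\delta$. Such a pair maximizes $\Phi$ by Lemma~\ref{lem:balance} part $(1)$, so $g^\sigma=e^{f_{a,v}}$.

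\begin{example}\label{ex:tree}
Here the informative points are rare under every Gibbs measure. Let $N\ge8$, $k=\lfloor N/8\rfloor\geq N/16$ and $M\ge8$. Let $K$ be the vertex set of the tree with edges $ox_i$ ($i\le N$) and $x_iy_i$ ($i\le2k$) of length $1$, and an edge $oz$ of length $2$. Thus $x_i$ is at distance $1$ from $o$ and $y_i$, and at distance $3$ from $z$ and the other $y_j$. Take $\delta=2$, $D=4$ and $p^\sigma=\rho/S$, where
\[
\rho(o)=1,\qquad\rho(z)=M,\qquad\rho(y_i)=8e^{s_i\beta}/N,\qquad\rho(x_i)=0.
\]
The total mass $S\le M+4$ does not depend on $\sigma$. The point mass at $o$ shows that $\cH(\delta/2)\le\log(M+4)$.

Let $b=\frac12-\frac{2k}N\ge\frac14$. Define $v>0$ by $e^{2v}=2bM$, and define $a$ by
\[
e^{a_i-v}=Se^{-s_i\beta}/8\quad(i\le2k),\qquad e^{a_i-v}=Sb\quad(i>2k).
\]
We have $be^{-2v}\le\frac1{16}<e^{-s_i\beta}/8<b$. So $f_{a,v}$ is attained by the index $i$ at $y_i$, and by all the indices $i>2k$ at $o$ and at $z$. The measure $e^{f_{a,v}}p^\sigma$ gives mass $1/N$ to each $y_i$, mass $b$ to $o$ and mass $1/2$ to $z$. Sharing $o$ and $z$ equally among the indices $i>2k$ gives a balanced allocation of cost $2$. Hence $g^\sigma(y_i)=Se^{-s_i\beta}/8$.

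Each place where $\sigma$ and $\sigma'$ differ contributes a point of mass $1/N$ to each set in condition $(2)$ of Lemma~\ref{lem:fano}, so that condition holds. The function $u=\log(dp^{\sigma'}/dp^\sigma)$ vanishes outside $Y=\{y_1,\dots,y_{2k}\}$ and satisfies $|u|\le2\beta$, which gives condition $(1)$. Comparing $y_i$ with $o$, and the other $y_j$ with $z$, we find
\[
p^\sigma_{i,t}(Y)\le\frac9N+\frac3M,\qquad p^\sigma(Y)\le\frac3M.
\]
By~(\ref{smallKL}), condition $(3)$ holds with $\kappa=4\beta^2(9/N+3/M)$. If only $t=0$ is permitted, it holds with $\kappa=12\beta^2/M$.
\end{example}

\begin{example}\label{ex:gauss}
Here the difficulty lies in the normalizing constants. The idea of a small shift whose effect accumulates over many temperatures is taken from Kolmogorov's lower bound for one partition function~\cite{Kolmogorov}.

Let $k=\lfloor N/2\rfloor$, $r=\sqrt h\ge3$ and $\xi=2\beta/r$. Let $K=\{1,\dots,N\}\times[0,2r]$, with the usual distance within each interval and distance $D=4Nr$ between points of different intervals. Take $x_i=(i,0)$ and $\delta=r/2$. Let $G_\theta$ be the normal law with mean $\theta$ and variance $1$, conditioned on $[0,2r]$, and let $m(\theta)$ be its mean. Conditioning a normal law on an interval does not increase its variance, so $m'(\theta)=\Var G_\theta\in(0,1]$. Also $m(r)=r$ and $m(-\infty)=0$, and tilting $G_\theta$ by $e^{-ty}$ gives $G_{\theta-t}$.

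Let $p^\sigma$ give mass $1/N$ to the $i$-th interval, with conditional law $G_{r+s_i\xi}$. The uniform law on $\{1,\dots,N\}\times[0,r/2]$ shows that $\cH(\delta/2)\le1+(r+1)^2/2\le h$.

Let $v>0$ solve $\frac1N\sum_im(r+s_i\xi-v)=r/2$. It does not depend on $\sigma$. Put $z_s=\int e^{-vy}dG_{r+s\xi}(y)$ and $a_i=-\log z_{s_i}\in[0,2rv]$. On the $i$-th interval we have $a_i-vy\ge-2rv\ge a_j-vD$. Assigning this interval to the index $i$ is therefore an allocation, and it is balanced with cost $\delta$. Hence $g^\sigma(i,y)=e^{-vy}/z_{s_i}$.

By symmetry $dG_{r-\xi}/dG_{r+\xi}=e^{-2\xi(y-r)}$. Since $m(r+\xi-v)\le r/2+2\xi$, Jensen's inequality gives
\[
\frac{z_{-1}}{z_1}=\int e^{-2\xi(y-r)}dG_{r+\xi-v}(y)\ge e^{2\xi(r/2-2\xi)}\ge e^\beta.
\]
So each place where $\sigma$ and $\sigma'$ differ contributes an interval of mass $1/N$ to each set in condition $(2)$, and that condition holds. On each interval the function $u=\log(dp^{\sigma'}/dp^\sigma)$ is $0$ or $\pm2\xi(y-r)$. Thus $|u|\le4\beta$, which gives condition $(1)$.

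For condition $(3)$, let $u_0$ be the conditional mean of $u$ on the $i$-th interval under $p^\sigma_{i,t}$. Then $|u_0|\le2\xi(t+\xi)$ and $|u-u_0|\le8\beta\le1$. The conditional variance of $u$ on that interval is at most $4\xi^2$. On any other interval the conditional law is that of the prior, so the conditional mean of $u^2$ is at most $4\xi^2(1+\xi^2)$. The other intervals have total probability $\pi\le\min\{1,Ne^{-t(D-2r)}\}$, and $\pi t^2\le Nt^2e^{-Nt}\le1$. Applying~(\ref{smallKL}) to $u-u_0$,
\[
H(p^\sigma_{i,t},p^{\sigma'}_{i,t})\le4\xi^2+8\pi\xi^2\big(1+\xi^2+(t+\xi)^2\big)=O(\xi^2)=O(\beta^2/h).
\]
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:fano}. $(1)$ If $N\le h$, Example~\ref{ex:gauss} requires $\Omega(Nh/\epsilon^2)$ queries. If $N>h$, then $N\ge8$ and $\log(N+4)\le h$, and Example~\ref{ex:tree} with $M=N$ requires $\Omega(N^2/\epsilon^2)$ queries. $(2)$ Use Example~\ref{ex:tree} with $M=e^h-4$.
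\end{proof}

These examples are general metric spaces. We do not claim that the query bound is optimal within the class of log-concave priors, to which we now turn.

\subsection{Log-concave priors in high dimension}
We use the following result of Lov\'asz and Vempala~\cite{LV}; see also~\cite[Theorems 1.6--1.8]{KV}. Let $F$ be a convex function on a convex body in $\RR^n$ of diameter at most $R_0$, given by oracles. Suppose that we know a ball of radius $r_0$ in the body on which $F\le\inf F+10n$. Then, in time polynomial in $n$, $1/\zeta$ and $\log(R_0/r_0)$, one can sample within total variation distance $\zeta$ from the density proportional to $e^{-F}$. In the same time one can estimate $\int e^{-F}dx$ within a factor $e^{\pm\zeta}$, with probability at least $1-\zeta$.

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
Let $\tau=\delta/(2D)$ and let $q_i$ be uniform on $(1-\tau)x_i+\tau K$. By convexity $c_i\le\delta/2$ on this set, and $dq_i/dp\le\tau^{-n}e^A$. The measure $\frac1N\sum q_i$ thus shows that we may take
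\[
h=1+A+n\log(2D/\delta).
\]

For $0\le v\le V$ the function $F=U+vc_i$ is convex, with values in $[0,A']$ for $A'=A+VD$. The ellipsoid method~\cite{GLS} finds $x'\in K$ with $F(x')\le\inf F+1$, in time polynomial in $n$, $\log R$ and $\log(2+A')$. Put $r_0=1/(1+A')$. By convexity, the ball of radius $r_0$ around $(1-r_0)x'$ lies in $K$, and $F\le\inf F+2$ on it. So the result quoted above applies to $F$.

Run the algorithm of Theorem~\ref{thm:main} with $\gamma=1/8$ and two changes. In step $(1)$ of each round, estimate $Z_i(v)=\int_Ke^{-U-vc_i}dx/\int_Ke^{-U}dx$ by log-concave integration, with $\zeta=\min\{\eta/2,1/(16N)\}$. All the estimates are then within a factor $e^{\pm\eta}$ with probability at least $7/8$, and this is all that properties $(2)$ and $(3)$ of Lemma~\ref{lem:round} require of that step. In step $(2)$, use approximate samples. Their total number is $T=O(N^2\epsilon^{-2}L^3)$, so with $\zeta=1/(8T)$ they can be coupled with exact samples outside an event of probability $1/8$.

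The algorithm therefore succeeds with probability at least $3/4$. The number $h$ enters its running time only through $L$ and $\log(2+A')$, and the stated bound follows.
\end{proof}

\begin{remark}\label{rem:hard}
Let $K\supseteq[-1,1]^n$ be a rational polytope, let $p$ be uniform on $K$, and take $N=1$, $c_1(x)=\|x\|_1$ and $\delta=n/s$ with $s\ge1$. Among densities on $\RR^n$ with mean cost at most $\delta$, the one proportional to $e^{-s\|x\|_1}$ has the largest entropy, namely $n\log(2e/s)$. Conditioning it on $[-1,1]^n$ lowers its mean cost and changes its entropy by $O(nse^{-s})$. Therefore
\[
\cH(n/s)=\log{\rm vol}(K)-n\log(2e/s)+O(nse^{-s}).
\]
Computing the volume of a polytope to a given number of bits is \#P-hard~\cite{DF}, and so the same is true of $\cH(\delta)$, even for a single observation and a uniform prior.
\end{remark}

\end{document}
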